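# Some characterizations for monotone and convex functions on hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A complete hyperbolic polynomial $p$, with hyperbolicity cone $K$, lets every real function $f$ on an open interval act on vectors through their eigenvalues. For the Lorentz form, the resulting map is the SOC-function induced by $f$. Let $\rho$ be the largest degree of an irreducible factor of $p$. For every such $p$, and with no regularity assumption on $f$, we determine when the induced map is monotone (convex) in the order of $K$. If $p$ is a product of powers of the determinants of the simple ideals of a Euclidean Jordan algebra, this happens if and only if $f$ is $\rho$-matrix monotone (convex). For every other $p$, it happens only for affine $f$. We also prove that, for every $p$, a $\rho$-matrix monotone (convex) function induces a map which is monotone (convex) when its values are ordered by the dual cone. The converse of this last statement holds for some polynomials outside the Jordan class, but not for all. The characterizations of SOC-monotone and SOC-convex functions by Chen, Chen, Pan and Zhang are the case $\deg p=2$.

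**Keywords** Hyperbolic polynomial · Second-order cone · Symmetric cone · Matrix monotone function · Matrix convex function

**Mathematics Subject Classification (2020)** 26A48 · 26A51 · 17C20 · 47A63 · 90C25

## 1 Introduction

Let $V$ be a finite-dimensional real vector space. A homogeneous polynomial $p$ of degree $r\ge1$ on $V$ is *hyperbolic* with respect to $e\in V$ if $p(e)\neq0$ and $z\mapsto p(ze-x)$ has only real zeros for every $x\in V$. We normalize $p(e)=1$. The zeros $\lambda_1(x)\le\dots\le\lambda_r(x)$ are the *eigenvalues* of $x$, and $\sigma(x)$ is the set of their values. The *hyperbolicity cone* is
$$K:=\{x\in V\mid \lambda_1(x)\ge0\}. \tag{1}$$
Gårding [8] proved that $K$ is a closed convex cone with interior $\{\lambda_1>0\}$, and that $p$ is hyperbolic with respect to every $k\in\operatorname{int}K$. In particular, $p(x+ik)\ne0$ for $x\in V$ and $k\in\operatorname{int}K$. We always assume that $p$ is *complete*, that is, $\sigma(x)=\{0\}$ only for $x=0$. Equivalently, $K$ is pointed.

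By Newton's identities, $\tau_m(x):=\sum_i\lambda_i(x)^m$ is a homogeneous polynomial of degree $m$. Following [1], we give $V$ the inner product for which
$$\langle x,x\rangle=\tau_2(x). \tag{2}$$
Gradients and the dual cone $K^*$ refer to this inner product. As shown in Sect. 2, there are unique vectors $c_\lambda(x)\in K^*$ such that
$$\frac{\nabla p(ze-x)}{p(ze-x)}=\sum_{\lambda\in\sigma(x)}\frac{c_\lambda(x)}{z-\lambda}, \tag{3}$$
and they give a spectral factorization $x=\sum_\lambda\lambda\,c_\lambda(x)$. It follows that $K\subseteq K^*$. For an open interval $J$ and any $f:J\to\mathbb R$, we define
$$f^{p}(x):=\sum_{\lambda\in\sigma(x)}f(\lambda)\,c_\lambda(x),\qquad x\in V_J:=\{x\in V\mid\sigma(x)\subset J\}. \tag{4}$$
The set $V_J$ is open and convex.

We say that $(p,e)$ is of *Jordan type* if $V$ has the structure of a Euclidean Jordan algebra with unit $e$ and simple ideals $V_1,\dots,V_l$ such that
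$$p(x)=\prod_{j=1}^{l}{\det}_j(x_j)^{\kappa_j}\quad\text{for some positive integers }\kappa_j. \tag{5}$$
Here $x_j$ is the component of $x$ in $V_j$. In this case $K$ is the symmetric cone of $V$, and $f^p$ is the usual Löwner operator [7, 24]. The first example is $p(x)=x_1^2-\|x_2\|^2$ on $\mathbb R\times\mathbb R^{n-1}$ with $e=(1,0)$. There $K$ is the second-order cone (SOC), and $f^p$ is the SOC-function $f^{\rm soc}$ of [5, 6].

We call $f$ *$K$-monotone* on $J$ if, for all $x,y\in V_J$,
$$y-x\in K\ \Longrightarrow\ f^p(y)-f^p(x)\in K, \tag{6}$$
and *$K$-convex* on $J$ if, for all $x,y\in V_J$ and $\theta\in[0,1]$,
$$\theta f^p(x)+(1-\theta)f^p(y)-f^p(\theta x+(1-\theta)y)\in K. \tag{7}$$
If the last $K$ in (6) or (7) is replaced by $K^*$, we call $f$ *weakly $K$-monotone* or *weakly $K$-convex*. These notions depend on $(p,e)$, and the weak and strong ones agree in the Jordan case. For Hermitian $n\times n$ matrices, (6) and (7) define the *$n$-matrix monotone* and *$n$-matrix convex* functions of Löwner [17] and Kraus [16].

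Chen, Chen, Pan and Zhang [6] proved that, for $n\ge3$, a $C^1$ function is SOC-monotone of order $n$ exactly when it is 2-matrix monotone, and a $C^2$ function is SOC-convex of order $n$ exactly when it is 2-matrix convex. Pan, Chiang and Chen [20] extended this to continuous functions and to Hilbert spaces. On simple Euclidean Jordan algebras, Löwner's criterion for monotonicity is due to Korányi [15]. Chang, Chen and Pan [4] showed that, outside the octonion case, monotonicity and convexity in rank $r$ follow from the matrix properties of some order $r'\ge r$.

For general hyperbolic polynomials, Bauschke, Güler, Lewis and Sendov [1] proved the convexity of scalar spectral functions. Güler's inequalities for the barrier $-\log p$ [10], which include its "negative curvature" [18], say in our terms that $-1/t$ is weakly $K$-monotone and $1/t$ is weakly $K$-convex on $(0,\infty)$. Integral representations carry these inequalities over to functions that are matrix monotone or convex of *all* orders. They give no information on a fixed order, which is the subject of [6].

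Let $\rho\le r$ be the largest degree of an irreducible real factor of $p$. In Theorems 3.1 and 4.1 we prove the following for an arbitrary function $f$ on an open interval.

1. For every complete hyperbolic $p$, if $f$ is $\rho$-matrix monotone (convex), then it is weakly $K$-monotone (weakly $K$-convex).
2. If $(p,e)$ is of Jordan type, then $f$ is $K$-monotone ($K$-convex) if and only if it is $\rho$-matrix monotone (convex).
3. If $(p,e)$ is not of Jordan type, then $f$ is $K$-monotone ($K$-convex) if and only if it is affine and nondecreasing (affine).

Statements 2 and 3 classify the $K$-monotone and $K$-convex functions for all complete hyperbolic polynomials. The monotone half of statement 2 is essentially Korányi's theorem. Its convex half gives the exact order in the setting of [4] and includes the octonion case. Statements 1 and 3 are the main new results. The order in statement 1 is optimal when $p$ ranges over all polynomials of a given degree. For an individual $p$ outside the Jordan class the converse of statement 1 may hold or fail, and we give an example of each.

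Statement 1 cannot be read off from a matrix representation of $p$. In general no power of $p$ has a definite determinantal representation [3], and a recent preprint constructs a hyperbolicity cone that is not spectrahedral [19]. The Helton–Vinnikov theorem [13] represents $p$ on the span of three vectors, but our inequalities involve four: $e$, $x$, $y$ and a test vector $k\in K$. We use instead a matrix model in which $k$ is represented by a column vector (Proposition 2.1). For smooth plane curves, Plaumann and Vinzant [21] constructed determinantal representations with a prescribed interlacing polynomial, which is the same kind of object. Our proof adapts the factorization method of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [9] and needs no smoothness. Statement 3 is in the spirit of the Koecher–Vinberg theorem [7] and of Walsh's characterization of symmetric cones by order-reversing maps [25].

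In what follows, $J$ is a nonempty open interval, $D_k$ is the derivative in the direction $k$, and $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. For a matrix $A$, we write $A^*$ for the conjugate transpose, $\sigma(A)$ for the spectrum, and $A\succeq O$ for positive semidefiniteness. An $n$-matrix monotone (convex) function is also $d$-matrix monotone (convex) for all $d\le n$, and we use this without comment.

## 2 Preliminaries

This section justifies the definition (4), constructs the matrix model, and gives a test for Jordan type.

**Lemma 2.1** *Let $q$ be a nonconstant real factor of $p$ with $q(e)=1$, and let $x\in V$ and $k\in\operatorname{int}K$. There is a nonzero positive measure $\mu^q_{x,k}$, supported in $\sigma(x)$ and of total mass $D_kq(e)$, such that*
$$\frac{D_kq(ze-x)}{q(ze-x)}=\int\frac{d\mu^q_{x,k}(\lambda)}{z-\lambda}. \tag{8}$$

*Proof* Denote the left side by $R(z)$. If $\operatorname{Im}z>0$ and $\operatorname{Im}w\ge0$, the imaginary part of $ze-x+wk$ lies in $\operatorname{int}K$, so $q$ does not vanish at this point. Also, $q$ is homogeneous and $q(k)\ne0$. Hence $w\mapsto q(ze-x+wk)$ has $\deg q$ zeros $w_j$, all in the open lower half-plane, and $R(z)=-\sum_j1/w_j$ has negative imaginary part.

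The function $R$ is real and rational, it vanishes at infinity, and its poles lie in $\sigma(x)$. The sign of $\operatorname{Im}R$ near a real pole forces the pole to be simple with positive residue. This gives (8). The total mass is $\lim_{z\to\infty}zR(z)=D_kq(e)$. □

Take $q=p$. Since $\operatorname{int}K$ spans $V$, we obtain (3), with $\langle c_\lambda(x),k\rangle=\mu^p_{x,k}(\{\lambda\})\ge0$ for $k\in\operatorname{int}K$. Thus $c_\lambda(x)\in K^*$.

Let $T$ be the symmetric trilinear form with $T(x,x,x)=\tau_3(x)$. Define a commutative product on $V$ by
$$\langle x\circ y,w\rangle=T(x,y,w).$$
Each operator $L_x:y\mapsto x\circ y$ is self-adjoint. Expanding $\tau_2(x+te)$ and $\tau_3(x+te)$ in $t$ gives $\langle x,e\rangle=\tau_1(x)$ and $e\circ x=x$.

**Lemma 2.2** *Let $x\in V$, and let $n_\lambda$ be the multiplicity of $\lambda\in\sigma(x)$.*

(a) $\langle c_\lambda(x),e\rangle=n_\lambda$ *and* $\langle c_\lambda(x),x\rangle=n_\lambda\lambda$.

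(b) $\sum_\lambda\lambda^mc_\lambda(x)=\nabla\tau_{m+1}(x)/(m+1)$ *for all $m\ge0$. For $m=0,1,2$ this sum equals $e$, $x$, $x\circ x$, respectively.*

(c) $c_{t+s\lambda}(te+sx)=c_\lambda(x)$ *for all real $t$ and $s\neq0$.*

*Proof* The inner product of (3) with $e$ is $\frac{d}{dz}\log p(ze-x)=\sum_\lambda n_\lambda/(z-\lambda)$. By Euler's identity, its inner product with $ze-x$ is $r$. Hence its inner product with $x$ is $\sum_\lambda n_\lambda\lambda/(z-\lambda)$, and (a) follows.

For large $z$ we have $\log p(ze-x)=r\log z-\sum_{m\ge1}\tau_m(x)/(mz^m)$, locally uniformly in $x$. Taking the gradient in $x$ and comparing with the expansion of (3) at infinity gives (b). Part (c) follows from (3) and homogeneity. □

By (b), we have $K\subseteq K^*$, and $x\circ x\in K^*$ for every $x$. By (b) and (c), if $f\in C^2(J)$, $t\in J$ and $h\in V$, then
$$f^p(te+sh)=f(t)e+sf'(t)h+\tfrac12s^2f''(t)\,h\circ h+o(s^2)\qquad(s\to0). \tag{9}$$

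We shall also use regularization. Suppose that $f$ is monotone or convex. Let $\phi\ge0$ be smooth and supported in $[-1,1]$, with integral one. Put $f_\varepsilon(t)=\int f(t-\varepsilon s)\phi(s)\,ds$ on the interval $J_\varepsilon=\{t\mid[t-\varepsilon,t+\varepsilon]\subset J\}$. By (c),
$$f_\varepsilon^p(x)=\int f^p(x-\varepsilon se)\phi(s)\,ds.$$
So $K$-monotonicity and $K$-convexity pass from $f$ to the smooth function $f_\varepsilon$. Moreover $f_\varepsilon\to f$ at every continuity point of $f$. In particular, if $f$ is not affine, then some $f_\varepsilon$ is not affine.

The next lemma is the matrix Fejér–Riesz theorem on the real line; see [22, Chap. 6] and [9].

**Lemma 2.3** *Let $H(t)$ be a $d\times d$ matrix polynomial with $H(t)\succeq O$ for all real $t$ and $\det H\not\equiv0$. There is a complex $d\times d$ matrix polynomial $Q(t)$ such that $H(t)=Q(t)^*Q(t)$ for real $t$, and $\det Q(t)\ne0$ for $\operatorname{Im}t>0$.*

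**Proposition 2.1** *Let $x,y\in V$ and $k\in\operatorname{int}K$. There are Hermitian matrices $X,Y$, block diagonal with the same block sizes, all at most $\rho$, and a vector $v$, such that*

(a) $\sigma(X+tY)\subseteq\sigma(x+ty)$ *for all real $t$, and* $\sigma(Y)\subseteq\sigma(y)$;

(b) *for every real $t$ and every $f:\sigma(x+ty)\to\mathbb R$,*
$$\langle f^p(x+ty),k\rangle=v^*f(X+tY)v. \tag{10}$$

*Proof* Write $p$ as a product of irreducible factors $q$ with $q(e)=1$, repeated according to multiplicity. Then $D_kp/p=\sum_qD_kq/q$, so the left side of (10) equals $\sum_q\int f\,d\mu^q_{x+ty,k}$. It suffices to construct one block for each $q$. Fix $q$ and put $\mu_t=\mu^q_{x+ty,k}$.

*Step 1: the moment matrix.* Cancel common factors in $\mathbb R[z,t]$ to write
$$\frac{D_kq(ze-x-ty)}{q(ze-x-ty)}=\frac{N(z,t)}{P(z,t)}.$$
The denominator on the left is monic in $z$, so we may take $P$ monic in $z$. Its degree $d$ in $z$ satisfies $1\le d\le\rho$. For every real $t$,
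$$\operatorname{supp}\mu_t\subseteq\{z\mid P(z,t)=0\}\subseteq\sigma(x+ty). \tag{11}$$
By Gauss's lemma, $N$ and $P$ are coprime in $\mathbb R(t)[z]$. Hence $N(\cdot,t)$ and $P(\cdot,t)$ are coprime for all but finitely many $t$. For these $t$, the measure $\mu_t$ has exactly $d$ atoms.

The moments $s_j(t)=\int\lambda^jd\mu_t$ are the coefficients of the expansion of $N/P$ at $z=\infty$. Since $P$ is monic, they are polynomials in $t$. Moreover $s_0(t)=D_kq(e)$ is constant. The matrix polynomial
$$H(t)=[s_{a+b}(t)]_{a,b=0}^{d-1}$$
is positive semidefinite for real $t$, and it is positive definite when $\mu_t$ has $d$ atoms. Let $Q$ be the factor given by Lemma 2.3.

*Step 2: the pencil.* Let $C(t)$ be the matrix of multiplication by $z$ modulo $P(\cdot,t)$, in the basis $1,z,\dots,z^{d-1}$. Its entries are polynomials in $t$, and its characteristic polynomial is $P(\cdot,t)$. By (11),
$$H(t)C(t)^j=[s_{a+b+j}(t)]_{a,b=0}^{d-1}\qquad(j\ge0). \tag{12}$$
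The rational matrix function $M(t)=Q(t)C(t)Q(t)^{-1}$ has no pole in the open upper half-plane. For real $t$ with $\det Q(t)\ne0$,
$$M(t)=(Q(t)^{-1})^*\,H(t)C(t)\,Q(t)^{-1}$$
is Hermitian by (12). Its eigenvalues lie in $\sigma(x+ty)$ by (11). Therefore its operator norm is at most $\|x\|+|t|\,\|y\|$, where $\|\cdot\|$ is the norm of (2).

This bound excludes real poles. The identity $M(t)=M(\bar t)^*$ extends from the real line, so there are no poles in the lower half-plane either. Thus $M$ is a polynomial, and the same bound shows that its degree is at most one. Hence $M(t)=X+tY$ with $X,Y$ Hermitian, and $\det(zI-X-tY)=P(z,t)$ identically.

This proves the first inclusion in (a). Dividing by $t$ and letting $t\to+\infty$ gives the second.

*Step 3: the vector.* Let $v(t)$ be the first column of $Q(t)$. For real $t$ we have $v(t)^*v(t)=s_0(t)$, which is constant. A vector polynomial that is bounded on $\mathbb R$ is constant, so $v(t)=v$.

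Since $M^jQ=QC^j$, the number $v^*M(t)^jv$ is the upper left entry of $H(t)C(t)^j$ for real $t$. By (12), it equals $s_j(t)$. Hence $v^*f(X+tY)v=\int f\,d\mu_t$ for every polynomial $f$. Both sides depend only on the values of $f$ on the finite set $\sigma(x+ty)$, so the equality holds for every $f$ by interpolation. □

We next record some standard facts about the Jordan case [7]. Under (5), we have $\tau_m(x)=\sum_j\kappa_j\operatorname{tr}_j(x_j^m)$. So (2) is an associative inner product, $\circ$ is the Jordan product, and $K=K^*$ is the cone of squares. By Lemma 2.2 (b) and interpolation, $f^p$ is the Löwner operator. Each $\det_j$ is irreducible [14, Chap. VI], so $\rho$ is the largest rank of a simple ideal.

By the classification of simple algebras [7, Chap. V], an ideal $V_j$ of rank $\rho$ admits an injective Jordan homomorphism $\iota:\mathbb S^\rho\to V_j$ sending $I$ to the unit of $V_j$. Fix $t_0\in J$ and put $\hat A=\iota(A)+t_0(e-\iota(I))$. For $A,B\in\mathbb S^\rho$ with $\sigma(A)\subset J$, we have $\hat A\in V_J$ and
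$$f^p(\hat A)=\iota(f(A))+f(t_0)(e-\iota(I)),\qquad \iota(B)\in K\iff B\succeq O. \tag{13}$$

**Proposition 2.2** *The following are equivalent:*

(a) $(p,e)$ *is of Jordan type;*

(b) $K=K^*$;

(c) $x\circ x\in K$ *for every* $x\in V$.

*Proof* We have just seen that (a) implies (b). Since $x\circ x\in K^*$, (b) implies (c). Assume (c).

Fix $x$. Let $a_1<\dots<a_s$ be its distinct eigenvalues, with multiplicities $n_i$, and put $c_i=c_{a_i}(x)$. Because $c_i\in K^*$, the symmetric bilinear forms $\beta_i(u,w)=T(u,w,c_i)$ are positive semidefinite. By Lemma 2.2 (a),
$$\beta_i(x-a_ie,\,x-a_ie)=\langle x\circ x,c_i\rangle-n_ia_i^2.$$
These nonnegative numbers add up to $\langle x\circ x,e\rangle-\tau_2(x)=0$, so each of them is zero. The Cauchy–Schwarz inequality gives $\beta_i(x-a_ie,\cdot)=0$. Evaluating at $c_i$ and using $x-a_ie=\sum_j(a_j-a_i)c_j$, we obtain
$$\sum_j(a_j-a_i)\,\beta_j(c_i,c_i)=0. \tag{14}$$

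We show by induction on $i$ that $c_i\circ c_j=0$ for all $j>i$. For $j<i$, the induction hypothesis gives $\beta_j(c_i,c_i)=\langle c_j\circ c_i,c_i\rangle=0$. The remaining terms of (14) are nonnegative, so $\beta_j(c_i,c_i)=0$ for $j>i$. By Cauchy–Schwarz again, $\beta_j(c_i,\cdot)=0$, which means that $c_i\circ c_j=0$.

Since $\sum_jc_j=e$, we also get $c_i\circ c_i=c_i$. Writing $x^2=x\circ x$, Lemma 2.2 (b) now gives
$$x^2\circ x^2=\sum_ia_i^4c_i=\tfrac15\nabla\tau_5(x)\qquad\text{for every }x\in V.$$
The Jacobian of the left side is $4L_{x^2}L_x$. It is self-adjoint because it is a Hessian. Hence $L_{x^2}$ and $L_x$ commute, which is the Jordan identity. So $(V,\circ)$ is a Euclidean Jordan algebra with unit $e$, and $\tau_m(x)=\sum_in_ia_i^m=\langle x^m,e\rangle$.

On a simple ideal $V_j$, an associative inner product is a multiple $\kappa_j>0$ of the trace form [7, Proposition III.4.1]. Hence
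$$\tau_m(x)=\sum_j\kappa_j\operatorname{tr}_j(x_j^m)\qquad(m\ge0).$$
A primitive idempotent $c\in V_j$ has $\tau_m(c)=\kappa_j$ for all $m\ge1$. So its eigenvalues lie in $\{0,1\}$, and $\kappa_j$ is the number of those equal to $1$. Thus each $\kappa_j$ is a positive integer. The two sides of (5) now have the same power sums of eigenvalues at every $x$, so they are equal. □

## 3 Characterizations of $K$-monotone functions

The main result of this section needs two more lemmas. The first is a classical reduction to real perturbations of rank one.

**Lemma 3.1** *Suppose that $v^T\big(f(A+uu^T)-f(A)\big)v\ge0$ for all $A\in\mathbb S^n$ and $u,v\in\mathbb R^n$ such that $A$ and $A+uu^T$ have spectra in $J$. Then $f$ is $n$-matrix monotone on $J$.*

*Proof* Let $B\succeq A$ be Hermitian with spectra in $J$. One can pass from $A$ to $B$ by adding finitely many matrices $uu^*$, and all intermediate spectra lie in $J$. So we may assume that $B=A+uu^*$. Diagonalize $A$, and then apply a diagonal unitary matrix to make $u$ real. The hypothesis now gives $f(B)\succeq f(A)$. □

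For the second lemma we use a theorem of Schneider and Vidyasagar [23]. Let $K$ be a closed, pointed convex cone with nonempty interior, and let $L$ be a linear map. If $\langle La,b\rangle\ge0$ whenever $a\in K$, $b\in K^*$ and $\langle a,b\rangle=0$, then $\exp(L)K\subseteq K$.

**Lemma 3.2** *Suppose that $\langle h\circ a,b\rangle=0$ for all $h\in V$ and all $a\in K$, $b\in K^*$ with $\langle a,b\rangle=0$. Then $(p,e)$ is of Jordan type.*

*Proof* The theorem just quoted, applied to $\pm L_h$, gives $\exp(L_h)K=K$. Since $L_h$ is self-adjoint, also $\exp(L_h)K^*=K^*$. Let $G$ be the group generated by these exponentials. The derivative of $h\mapsto\exp(L_h)e$ at $0$ is the identity, so the orbit $Ge$ is open.

Let $\Omega$ be either $K$ or $K^*$. It is a closed pointed convex cone with $e\in\operatorname{int}\Omega$, so $Ge\subseteq\operatorname{int}\Omega$. By pointedness, the sets
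$$U_\delta=\{w\mid w-(1-\delta)e\in\Omega,\ (1+\delta)e-w\in\Omega\}$$
shrink to $e$ as $\delta\downarrow0$. Fix $\delta>0$ with $U_\delta\subseteq Ge$.

Suppose that $g_me\to u\in\operatorname{int}\Omega$ with $g_m\in G$. Both $u-(1-\delta)g_me$ and $(1+\delta)g_me-u$ tend to $\delta u$, so they lie in $\Omega$ for large $m$. Then $g_m^{-1}u\in U_\delta$, and hence $u\in Ge$.

Thus $Ge$ is open and closed in the connected set $\operatorname{int}\Omega$. We conclude that $\operatorname{int}K=Ge=\operatorname{int}K^*$, and Proposition 2.2 applies. □

**Theorem 3.1** *Let $p$ be a complete hyperbolic polynomial, let $\rho$ be the largest degree of its irreducible factors, and let $f:J\to\mathbb R$ be any function on an open interval.*

(i) *If $f$ is $\rho$-matrix monotone, then $f$ is weakly $K$-monotone.*

(ii) *When $(p,e)$ is of Jordan type, $f$ is $K$-monotone if and only if it is $\rho$-matrix monotone.*

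(iii) *When $(p,e)$ is not of Jordan type, $f$ is $K$-monotone if and only if it is affine and nondecreasing.*

*Proof* (i) Let $x,x+y\in V_J$ with $y\in K$, and let $k\in\operatorname{int}K$. Take $X,Y,v$ from Proposition 2.1. Then $Y\succeq O$, and the spectra of $X$ and $X+Y$ lie in $J$. Applying $\rho$-matrix monotonicity to each block gives
$$\langle f^p(x+y)-f^p(x),k\rangle=v^*\big(f(X+Y)-f(X)\big)v\ge0.$$
Since $k\in\operatorname{int}K$ is arbitrary, $f^p(x+y)-f^p(x)\in K^*$.

(ii) Sufficiency follows from (i), because $K=K^*$. Conversely, by (13), a $K$-monotone function is monotone on the matrices in $\mathbb S^\rho$ with spectra in $J$. Lemma 3.1 shows that it is $\rho$-matrix monotone.

(iii) If $f(t)=\alpha t+\gamma$ with $\alpha\ge0$, then $f^p(x)=\alpha x+\gamma e$, which satisfies (6).

Conversely, let $f$ be $K$-monotone. It is nondecreasing because $f^p(te)=f(t)e$. Suppose that it is not affine. After regularization, we may assume that $f$ is smooth and that $f''(t)\ne0$ at some point $t$.

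Let $a\in K$ and $b\in K^*$ satisfy $\langle a,b\rangle=0$, and let $h\in V$. For small $s>0$, (6) and (9) give
$$0\le\big\langle f^p(te+s(h+a))-f^p(te+sh),\,b\big\rangle=\tfrac12s^2f''(t)\,\langle2h\circ a+a\circ a,\,b\rangle+o(s^2).$$
So the linear function $h\mapsto f''(t)\langle h\circ a,b\rangle$ is bounded below on $V$, and therefore vanishes. By Lemma 3.2, $(p,e)$ is of Jordan type, which is a contradiction. □

Since $\rho\le r$, and since the determinant on $\mathbb S^r$ is of Jordan type with $\rho=r$, we obtain the following consequence.

**Corollary 3.1** *A function $f:J\to\mathbb R$ is weakly $K$-monotone for every complete hyperbolic polynomial of degree $r$ if and only if it is $r$-matrix monotone.*

## 4 Characterizations of $K$-convex functions

We begin with a counterpart of Lemma 3.1. The argument goes back to Kraus [16]. We include it because Sect. 5 needs this particular form of the test.

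**Lemma 4.1** *Suppose that the function*
$$t\mapsto v^Tf\big(A+t(uw^T+wu^T)\big)v$$
*is convex on its interval of definition, for every $A\in\mathbb S^n$ with spectrum in $J$, every real eigenvector $u$ of $A$, and all $v,w\in\mathbb R^n$. Then $f$ is $n$-matrix convex on $J$.*

*Proof* Taking $A$ scalar and $u=v=2w$ a unit vector shows that $f$ is convex, and hence continuous. The hypothesis passes to $f_\varepsilon$, and matrix convexity passes to pointwise limits. So we may assume that $f$ is smooth.

Let $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with all $\alpha_i\in J$. Define real symmetric matrices of second divided differences by $\Gamma_j=\big[f[\alpha_i,\alpha_j,\alpha_m]\big]_{i,m=1}^n$. For Hermitian $B$ and $v\in\mathbb C^n$, the formula for the second derivative of a matrix function [2, Chap. V] reads
$$\frac12\frac{d^2}{dt^2}\Big|_{t=0}v^*f(A+tB)v=\sum_{j=1}^n(\xi^{(j)})^*\,\Gamma_j\,\xi^{(j)},\qquad \xi^{(j)}_m=B_{jm}v_m. \tag{15}$$

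Fix $j$, $\xi\in\mathbb R^n$ and $\delta>0$. Put $v_j=\delta$ and $v_m=1$ for $m\ne j$. Put $B_{jj}=\xi_j/\delta$ and $B_{jm}=B_{mj}=\xi_m$ for $m\neq j$, and let the other entries of $B$ be zero. Then $B=uw^T+wu^T$ for some real $w$, where $u$ is the $j$th coordinate vector. Moreover $\xi^{(j)}=\xi$, and $\xi^{(i)}=\delta\xi_iu$ for $i\ne j$.

By hypothesis, (15) is nonnegative for this choice. Letting $\delta\to0$ gives $\xi^T\Gamma_j\xi\ge0$. Hence every $\Gamma_j$ is positive semidefinite, and (15) is nonnegative for all Hermitian $B$ and complex $v$. By unitary invariance, $f$ is $n$-matrix convex. □

**Theorem 4.1** *Let $p$ be a complete hyperbolic polynomial, let $\rho$ be the largest degree of its irreducible factors, and let $f:J\to\mathbb R$ be any function on an open interval.*

(i) *If $f$ is $\rho$-matrix convex, then $f$ is weakly $K$-convex.*

(ii) *When $(p,e)$ is of Jordan type, $f$ is $K$-convex if and only if it is $\rho$-matrix convex.*

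(iii) *When $(p,e)$ is not of Jordan type, $f$ is $K$-convex if and only if it is affine.*

*Proof* (i) Let $x,x+y\in V_J$ and $k\in\operatorname{int}K$, and take $X,Y,v$ from Proposition 2.1. For $t\in[0,1]$, the spectrum of $X+tY$ lies in $J$. The blocks have size at most $\rho$, so $t\mapsto v^*f(X+tY)v$ is convex on $[0,1]$. By (10), so is $t\mapsto\langle f^p(x+ty),k\rangle$. As $k$ is arbitrary, $f$ is weakly $K$-convex.

(ii) Sufficiency follows from (i) and $K=K^*$. Necessity follows from (13) and Lemma 4.1.

(iii) An affine function gives equality in (7). Conversely, let $f$ be $K$-convex. It is convex because $f^p(te)=f(t)e$. If it is not affine, regularization allows us to assume that $f$ is smooth and that $f''(t)>0$ at some point $t$. For every $h\in V$ and small $s$, (7) and (9) give
$$s^2f''(t)\,h\circ h+o(s^2)=f^p(te+sh)+f^p(te-sh)-2f^p(te)\in K.$$
Since $K$ is a closed cone, $h\circ h\in K$. By Proposition 2.2, $(p,e)$ is of Jordan type, which is a contradiction. □

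As in Sect. 3, letting $p$ vary gives an equivalence.

**Corollary 4.1** *A function $f:J\to\mathbb R$ is weakly $K$-convex for every complete hyperbolic polynomial of degree $r$ if and only if it is $r$-matrix convex.*

The form $x_1^2-\|x_2\|^2$ on $\mathbb R^n$ is irreducible for $n\ge3$ and splits into linear factors for $n\le2$. So the main results of [6], including their distinction between $n=2$ and $n\ge3$, are the cases $\rho=2$ and $\rho=1$ of Theorems 3.1 (ii) and 4.1 (ii) for this form.

The differential tests of [6] extend as well. Define the Hankel matrices
$$\mathcal M_n(t)=\left[\frac{f^{(i+j-1)}(t)}{(i+j-1)!}\right]_{i,j=1}^n,\qquad \mathcal N_n(t)=\left[\frac{f^{(i+j)}(t)}{(i+j)!}\right]_{i,j=1}^n.$$
By the Dobsch–Donoghue theorem, a $C^{2n-1}$ function is $n$-matrix monotone on $J$ if and only if $\mathcal M_n\succeq O$ on $J$. By Heinävaara's theorem, a $C^{2n}$ function is $n$-matrix convex on $J$ if and only if $\mathcal N_n\succeq O$ on $J$. Both results are proved in [12]. Combining them with our theorems gives the following.

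**Corollary 4.2** *Let $f\in C^{2\rho}(J)$. If $\mathcal M_\rho(t)\succeq O$ for all $t\in J$, then $f$ is weakly $K$-monotone. If $\mathcal N_\rho(t)\succeq O$ for all $t\in J$, then $f$ is weakly $K$-convex. When $(p,e)$ is of Jordan type, both conditions are also necessary.*

## 5 Examples and applications

Consider a conic program that minimizes a convex function $g(\zeta)$ subject to $A\zeta+b\in K$. Methods of modified barrier type, discussed for second-order cones in [6], use functions of the form
$$\zeta\mapsto g(\zeta)-\langle k,f^p(A\zeta+b)\rangle,\qquad k\in K.$$
By Theorem 4.1 (i), this function is convex on $\{\zeta\mid A\zeta+b\in V_J\}$ for every complete hyperbolic $p$, provided that $-f$ is $\rho$-matrix convex. The required order does not depend on $\dim V$.

Our first example, modeled on the gap polynomials of [11], shows that this finite order admits functions which are not operator convex.

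**Example 5.1** Let $\rho\ge2$ and $f(t)=\sum_{j=1}^{\rho}t^{2j}/(2j-1)$. The entries of $\mathcal N_\rho(0)$ are $\frac12\int_{-1}^1s^{i+j-2}\,ds$, so this matrix is positive definite. Hence there is an interval $J$ around $0$, depending only on $\rho$, on which $f$ is weakly $K$-convex for every $p$ with this value of $\rho$.

On the other hand, $\mathcal N_{\rho+1}(0)$ has a zero in position $(\rho+1,\rho+1)$ and a nonzero entry in position $(\rho-1,\rho+1)$. So $f$ is not $(\rho+1)$-matrix convex on $J$. In particular, $t^2+t^4/3+t^6/5$ is $K$-convex near $0$ for the cone of positive semidefinite $3\times3$ octonion matrices, although it is not 4-matrix convex there.

Next we show that the converses of Theorems 3.1 (i) and 4.1 (i) can hold outside the Jordan class.

**Proposition 5.1** *Let $r\ge4$, let $V=\{x\in\mathbb S^r\mid x_{ij}=0\text{ for }|i-j|>2\}$, and take $p=\det$ and $e=I$. Then $(p,e)$ is not of Jordan type. A function $f:J\to\mathbb R$ is weakly $K$-monotone (weakly $K$-convex) if and only if it is $r$-matrix monotone (convex).*

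*Proof* Here $\langle x,y\rangle=\operatorname{tr}(xy)$, and $K$ consists of the positive semidefinite matrices in $V$. Let $\Pi$ be the orthogonal projection of $\mathbb S^r$ onto $V$. By (3), $f^p(x)=\Pi f(x)$, so
$$\langle f^p(x),vv^T\rangle=v^Tf(x)v\qquad\text{whenever }vv^T\in V. \tag{16}$$
The projection of the all-ones matrix lies in $K^*$. Its principal minor on the indices $1,2,4$ equals $-1$, so it is not in $K$. Hence $(p,e)$ is not of Jordan type.

Sufficiency follows from Theorems 3.1 (i) and 4.1 (i). For necessity we use the block Lanczos construction. Given a symmetric operator $A$ and two vectors, choose orthonormal $b_1,b_2$ whose span contains both vectors. Then choose further orthonormal vectors successively so that $Ab_i\in\operatorname{span}(b_1,\dots,b_{i+2})$. In this basis, $A$ is pentadiagonal.

For monotonicity, apply this construction to the data $A,u,v$ of Lemma 3.1. In the new basis, $A\in V$ and $uu^T,vv^T\in K$. By (16), weak $K$-monotonicity gives the hypothesis of that lemma.

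For convexity, take the data $A,u,v,w$ of Lemma 4.1. Use $u/\|u\|$ as the first basis vector, and apply the construction on the invariant subspace $u^\perp$ to the projections of $v$ and $w$. Then $A\in V$, and $u,v,w$ are supported on the first three coordinates. So $uw^T+wu^T\in V$ and $vv^T\in K$. By (16), weak $K$-convexity gives the hypothesis of Lemma 4.1. □

The last example shows that these converses can also fail.

**Example 5.2** Let $p(x)=x_1(x_1^2-\|x_2\|^2)$ on $\mathbb R\times\mathbb R^{n-1}$ with $n\ge3$ and $e=(1,0)$, where $\|\cdot\|$ is now the standard Euclidean norm. Then $K$ is the second-order cone, $\rho=2$, and
$$T(x,h,k)=3x_1h_1k_1+2\big(x_1h_2^Tk_2+h_1x_2^Tk_2+k_1x_2^Th_2\big).$$
For $f(t)=t^2$, the derivative of $\langle f^p(x),k\rangle$ in the direction $h$ is $2T(x,h,k)$. For $h,k\in K$ and $x_1\ge0$, we have
$$T(x,h,k)\ge h_1k_1(x_1-4\|x_2\|).$$
The right side is nonnegative when $\sigma(x)\subset(3,5)$. So $t^2$ is weakly $K$-monotone on $(3,5)$, although it is not 2-matrix monotone there.

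Similarly, for $h\ne0$ and $k\in K\setminus\{0\}$,
$$T(h,h,k)\ge k_1\big(3h_1^2-4|h_1|\,\|h_2\|+2\|h_2\|^2\big)>0.$$
By (9), continuity and compactness, $t^3$ is weakly $K$-convex on a small interval around $1$. It is not 2-matrix convex on any interval, because $\det\mathcal N_2=-1$.

Thus, outside the Jordan class, the weak classes are not determined by $\rho$ and the cone alone, and we do not identify them for each individual $p$. The $K$-monotone and $K$-convex functions, by contrast, are determined in all cases by Theorems 3.1 and 4.1.
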